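# Open-Loop Intersection Supervision from Private Measurements: A Sharp Factor of Three at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collision avoidance at an intersection with one conflict area when each controlled vehicle computes an open-loop input from its own noisy measurement of the traffic. The vehicles use deterministic rules and share a clock and a numbering, but exchange no measurements. We measure conservatism by the factor by which the crossing time is inflated in the Bad set. With a shared measurement, factor one suffices, up to a margin that vanishes with the noise. We prove that with private measurements the optimal factor is three. For every smaller factor, there is a system of three controlled and two uncontrolled vehicles on which every rule fails, however small the noise. Conversely, a polynomial-time rule attains factor three for $n$ controlled and any number $\bar n$ of uncontrolled vehicles, with a time margin $24n^3\delta$, where $\delta$ bounds the disagreement on arrival and exit times. This rule yields a supervisor whose only communication is a common alarm. When no vehicle has yet reached the intersection, a second rule attains factor 17 with margin $O((\bar n+1)\delta)$, independent of $n$.

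## 1 Introduction

A supervisor at a road intersection leaves the drivers in control as long as a collision can still be prevented. To do so, it must verify that a safe input exists and keep one ready. Because vehicles follow fixed paths, both tasks reduce to scheduling the use of the intersection.

Colombo and Del Vecchio (2012) established this reduction. Bruni et al. (2013) added measurement errors and disturbances, and Ahn et al. (2016) combined these with uncontrolled vehicles. The efficient supervisor of Ahn et al. assigns every controlled vehicle a slot of the same length and applies the algorithm of Garey et al. (1981). Its conservatism is bounded by an inflated Bad set. Later extensions treat several conflict areas (Ahn and Del Vecchio, 2018) and road networks (Colombo et al., 2017).

In the experiment of Ahn et al. (2016), each controlled car runs its own copy of the supervisor. The copies agree because one computer sends them the same measurement. We ask what is lost if each car uses its own sensors instead. The difficulty persists with accurate sensors: if two identical cars are equally far from the intersection, each may see itself slightly ahead and schedule itself first.

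Earlier work on limited communication addresses different questions. Colombo and Wymeersch (2015) quantify the effect of imperfect links to a central controller. Alpturer et al. (2024) study protocols without communication in a discrete model of lanes and rounds. Lamport (2012) explains the general obstacle to making discrete decisions from continuous data.

The closest mathematical precedents lie outside traffic control. Asynchronous renaming can be solved with $2n-1$ names (Attiya et al., 1990), and the musical chairs game needs exactly $2n-1$ chairs (Afek et al., 2014). Lower bounds in that area are topological (Herlihy and Shavit, 1999). In multiplayer bandits, Bubeck et al. (2021) make players with close private estimates choose distinct arms. These models have no individual release times and deadlines, and they do not give the bounds below.

In this paper, we determine the inflation needed when the estimates are private. To our knowledge, the existing approximation bounds for scheduling-based supervisors all assume that conflicting vehicles act on a common schedule. We remove this assumption and show that, at small noise, doing so costs a factor of exactly three in the worst case. As in the verification problem of Ahn et al., safe inputs are open-loop signals. Our lower bound does not cover vehicles that keep observing one another and signal through their motion.

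Section 2 defines the system and Section 3 the problem. Section 4 proves the lower bound, and Section 5 gives the two rules and the supervisor. The lemmas are proved in the Appendix.

## 2 System Definition

### 2.1 Intersection and vehicle model

We use the model of Ahn et al. (2016). The controlled vehicles form the set $\mathcal C=\{1,\dots,n\}$, and the $\bar n$ uncontrolled vehicles form $\bar{\mathcal C}$. Vehicle $i$ has position $y_i$ and speed $v_i$, and is inside the intersection when $y_i\in(\alpha_i,\beta_i)$. The *Bad set* $B$ consists of the configurations in which two vehicles, at least one of them controlled, are inside.

Each vehicle has its own input and disturbance, which range over bounded intervals. Its trajectory depends continuously and monotonically on these signals and on its initial state. We assume that $\dot y_i$ is bounded below by a positive constant and above by $V_i$.

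### 2.2 Private state estimation

An *estimate* is a box containing the state of all vehicles. Propagating it gives lower and upper position bounds $y_i^a(t)$ and $y_i^b(t)$. For a controlled vehicle these depend on the input. For an uncontrolled vehicle they cover all inputs.

**Definition 1.** The *view* of an estimate consists of the following times.

- For $k\in\mathcal C$, the release time $R_k$ and the deadline $D_k$ are the earliest and latest times at which $y_k^b$ can reach $\alpha_k$.
- For $\gamma\in\bar{\mathcal C}$, the idle time $(\bar R_\gamma,\bar P_\gamma)$ starts when $y^b_\gamma$ reaches $\alpha_\gamma$ and ends when $y^a_\gamma$ reaches $\beta_\gamma$.

If a bound for vehicle $i$ has already passed the relevant point by a distance $z$, the corresponding time is $-z/V_i$. The *exact view*, marked by a star, is the view of the estimate that contains only the true state.

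In every view, the idle time of $\gamma$ contains all $t\ge0$ at which $\gamma$ can be inside the intersection. Each controlled vehicle holds its own estimate. All of them know the model, the numbering, the time origin, and two constants $\theta,\delta>0$.

**Assumption 1.** For every estimate that vehicle $j$ can hold and every $T\in[R_j,D_j]$, it has an input that keeps it outside the intersection at all $t\geq 0$ with $t\notin(T,T+\theta)$. This holds for all disturbances and all states in the estimate. We call it the *input for* $T$.

**Assumption 2.** Any two views of the same state, including the exact view, differ by at most $\delta$ in every entry.

Thus $\theta$ plays the role of the common process time $\theta_{max}$ of Ahn et al., and $\delta$ expresses the measurement error in units of time.

## 3 Problem Statement

For a factor $c\ge1$ and a margin $\mu\ge0$, define the inflated Bad set $\hat B(c,\mu)$ like $B$, but with the intervals

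$$(\alpha_k-\mu V_k,\ \alpha_k+(c\theta+\mu)V_k)\quad(k\in\mathcal C),\qquad(\alpha_\gamma,\ \beta_\gamma+\mu V_\gamma)\quad(\gamma\in\bar{\mathcal C}).$$

The inflated Bad set of Ahn et al. is $\hat B(1,0)$. A state is *$(c,\mu)$-safe* if some input signal avoids $\hat B(c,\mu)$ from that state, for all disturbances and all inputs of the uncontrolled vehicles.

**Problem 1 (Private verification).** For each $j\in\mathcal C$, design a map from the estimate of vehicle $j$ to either an input signal for $j$ or the answer *no*. The maps, together called a *rule*, must have two properties for all admissible states and estimates.

- *Soundness:* if no vehicle answers *no*, the returned inputs avoid $B$ for all disturbances and all inputs of the uncontrolled vehicles.
- *Completeness:* if the true state is $(c,\mu)$-safe, no vehicle answers *no*.

The following lemma adapts the argument for Theorem 4 of Ahn et al. (2016).

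**Lemma 1.** *If the state is $(c,\mu)$-safe, there are times $S_k\in[R_k^*,D_k^*]$ with the following property. Among the intervals*

$$J_k=(S_k-\mu,\ S_k+c\theta+\mu),\qquad J_\gamma=(\bar R^*_\gamma,\ \bar P^*_\gamma+\mu),$$

*any two that have positive right endpoints, and do not both belong to uncontrolled vehicles, are disjoint.*

For comparison, suppose that all vehicles hold the same estimate and none has reached the intersection. Take $c=1$ and $\mu=2\delta$, and move each $S_k$ to the nearest point of $[R_k,D_k]$. This gives disjoint slots of length $\theta$ that avoid the idle times of the common view. Each vehicle can therefore solve the same equal-length scheduling problem and obtain the same schedule. A shared measurement thus permits $c=1$.

## 4 Necessary Inflation

In this section, each coordinate is measured with error at most $\omega$. The estimate is the box of half-width $\omega$ around the measurement, clipped to the speed limits.

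**Theorem 1.** *For every $c\in[1,3)$ there are $\mu,\theta>0$ and a disturbance-free system, with three identical controlled vehicles, two uncontrolled vehicles and a compact set of initial states, such that the following holds. For every sufficiently small $\omega>0$, Assumptions 1 and 2 hold with $\delta=O(\omega)$, and Problem 1 has no solution for $(c,\mu)$.*

*Proof.* We construct a family of safe states that interpolates between the six crossing orders, and show that no rule can handle the whole family.

*The system.* Choose $\nu<1$ close to 1 and $\mu>0$ small, so that

$$\theta=\nu^{-2},\qquad a=\mu+\mu/\nu,\qquad b=(c\theta+\mu)/\nu$$

satisfy $a+b<3$. Every path meets the intersection in $(0,1)$, and $V_i=1$. A controlled vehicle obeys $\dot y=v$ and $\dot v=u\in[-1,0]$, with $v$ saturated to $[\nu,1]$.

Let $G=a+b+1$ and $N_g=N_0+gG$ for $g=0,1,2$, where $N_0\geq2$ is large. The uncontrolled vehicles travel at speed 1. They occupy the intersection during the unit intervals $(N_g+b,\ N_{g+1}-a)$, $g=0,1$.

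For $R\in[N_0,N_2]$, a controlled vehicle with speed $v$ at distance $vR$ has release time $R$ and deadline

$$D=\frac{vR-(v-\nu)^2/2}{\nu}.$$

This is strictly increasing in $v$ and equals $R$ at $v=\nu$. It exceeds $R+2G$ at $v=1$ if $N_0$ is large. Hence every window $[R,D]\subseteq[N_0,N_2]$ is realized by a state that depends continuously on $(R,D)$.

Under a fixed input, $v(t)=\max\{\nu,\ v(0)+\int_0^tu\}$. Perturbing the initial state by $\eta$ therefore changes entry and exit times by $O(\eta)$, uniformly in the input. A crossing takes between $1$ and $1/\nu<\theta$ time units. Both assumptions follow for small $\omega$.

*The states.* Let $\Delta$ be the simplex whose vertices are the six bijections $\pi:\{1,2,3\}\to\{0,1,2\}$. For $z\in\Delta$, put $\hat z_\pi=z_\pi/\max_{\pi'}z_{\pi'}$. Let $\mathbf x(z)$ be the state with windows

$$R_j=N_2-G\max_\pi\hat z_\pi\,(2-\pi(j)),\qquad D_j=N_0+G\max_\pi\hat z_\pi\,\pi(j).\tag{1}$$

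If $\hat z_\pi=1$, each vehicle $j$ can enter at time $N_{\pi(j)}$. It is then in its inflated interval only during $(N_{\pi(j)}-\mu/\nu,\ N_{\pi(j)}+b)$. So every $\mathbf x(z)$ is $(c,\mu)$-safe.

*Five cells.* Suppose that a rule solves Problem 1. An entry time in $[N_0,N_2]$ that avoids both uncontrolled vehicles lies in one of the three intervals $[N_g-a,\ N_g+b-1]$. Cut each of them into two halves in the same way. The halves, which we call *cells*, have length $1-\xi$, where $\xi=(3-a-b)/2>0$. Number them consecutively so that $N_0,N_1,N_2$ lie in cells $1,3,5$.

Let $\kappa_j(z)\in\{1,\dots,5\}$ be the cell in which vehicle $j$ enters when both the true state and its measurement equal $\mathbf x(z)$. We claim that

$$\kappa_i(z)\ne\kappa_j(z')\quad\text{whenever } i\ne j \text{ and } |z-z'| \text{ is below a fixed positive threshold.}\tag{2}$$

Indeed, let the true state be $\mathbf x(z)$, let vehicle $j$ measure $\mathbf x(z')$, and let the others measure $\mathbf x(z)$. By uniform continuity, for small $|z-z'|$ this is admissible, and the entry time of $j$ is within $\xi/2$ of the one defining $\kappa_j(z')$. No vehicle answers *no*, so the actual entry times differ by at least 1. This proves (2).

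*A continuous map.* Let $X$ be the space of triples $(p_1,p_2,p_3)$ of probability vectors on $\{1,\dots,5\}$ with pairwise disjoint supports. This is the complex $\mathrm{Hom}(K_3,K_5)$ (Babson and Kozlov, 2006). Its faces are products of three simplices with at most five vertices in total, so $\dim X=2$.

Take a fine barycentric subdivision of $\Delta$. At each vertex $z$, let $p_j$ be the point mass at $\kappa_j(z)$, and interpolate linearly. By (2), this defines a continuous map $\Phi:\Delta\to X$.

Let $X_j\subset X$ be the subcomplex on which $p_j$ is supported in $\{1,2,3\}$ or in $\{3,4,5\}$, and put $X_0=X_1\cap X_2\cap X_3$. Let $\Delta_j$ be the union of the faces of $\Delta$ spanned by $\{\pi:\pi(j)\ne2\}$ and by $\{\pi:\pi(j)\ne0\}$. These two faces meet, so $\Delta_j$ is contractible. By (1), $D_j\le N_1$ on the first and $R_j\ge N_1$ on the second. Hence $\Phi(\Delta_j)\subseteq X_j$.

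Let $\Gamma\subset\Delta$ be the hexagon whose edges exchange two consecutive vehicles in the crossing order. It lies in every $\Delta_j$, so $\Phi(\Gamma)\subseteq X_0$.

*The loop bounds in $X_0$.* Choose $\zeta\in H_2(\Delta,\Gamma)$ with $\partial\zeta=[\Gamma]$. Since $\dim X=2$, the class $\Phi_*\zeta\in H_2(X,X_0)$ is a unique integer combination of 2-faces outside $X_0$. Its image in $H_2(X,X_j)$ is obtained by deleting the faces of $X_j$. That image is zero, because the map factors through $H_2(\Delta,\Delta_j)=0$. Every face outside $X_0$ is outside some $X_j$, so $\Phi_*\zeta=0$. Consequently $\Phi_*[\Gamma]=0$ in $H_1(X_0)$.

*The loop does not bound in $X_0$.* Let $\Psi:X\to\mathbb R^3$ list the means of $p_1,p_2,p_3$. Suppose the three means are equal at a point of $X_0$. If the common value is 3, all three vectors are the point mass at 3, which is impossible. Otherwise the three disjoint supports lie in one three-element set. They are then distinct singletons, and the means differ. So $\Psi(X_0)$ misses the diagonal line of $\mathbb R^3$.

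Compare $\Psi\circ\Phi$ on $\Gamma$ with the affine map $z\mapsto\sum_\pi z_\pi(\pi(1),\pi(2),\pi(3))$. The latter traces a regular hexagon once around the diagonal. On each edge of $\Gamma$, one vehicle stays first or stays last. In the first case its mean is 1 and the others are at least 3. In the second its mean is 5 and the others are at most 3.

On each edge, the same coordinate is thus strictly smallest, or strictly largest, for both maps. The straight-line homotopy between them misses the diagonal, so $\Psi\circ\Phi|_\Gamma$ winds once around it. This contradicts $\Phi_*[\Gamma]=0$. ∎

The theorem places no restriction on the continuity or running time of the rule.

## 5 Approximate Solutions

We now attain the factor three. Each vehicle lists the vehicles that may have priority over it, allowing repetitions when the order is uncertain, and reserves time for them. A vehicle of lower priority uses a larger error tolerance. Its reservations then cover whatever a vehicle of higher priority has decided. In Sections 5.1–5.3, put

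$$s=4n\delta,\qquad\varepsilon=8n^3\delta,\qquad\sigma=\theta+\varepsilon.$$

### 5.1 Private ordering

Fix a view and a *tolerance* $r\in[0,2n\delta)$. Call $k\in\mathcal C$ *active* if $D_k+\theta+r>0$, and $\gamma\in\bar{\mathcal C}$ *active* if $\bar P_\gamma+r>0$.

Let $f(p)=\min_{k\in\mathcal C}|p-D_k|$. Let $C_k(\rho)$ be the connected component of $\{p:f(p)\le\rho\}$ that contains $D_k$. The *key* of vehicle $j$ is $K_j=\max C_j(js)$, so that $f(K_j)=js$. Smaller keys have priority.

Vehicle $k$ computes its key from a different view, so we allow for a set of possible keys:

$$\Pi_k(r)=\{p\in C_k(ks+r):\ f(p)\ge ks-r\}$$

if $k$ is active, and $\Pi_k(r)=\emptyset$ otherwise. Since $2r<s$,

$$\Pi_i(r)\subseteq C_i(is+r)\quad\text{and}\quad\Pi_k(r)\cap C_i(is+r)=\emptyset\qquad(i<k).\tag{3}$$

The sets $\Pi_k(r)$ are therefore pairwise disjoint, and each is a finite union of closed intervals.

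Suppose $D_j+\theta>0$. Label the points of $\Pi_k(r)$ by $k$. Read the labels along $(-\infty,K_j]$ from left to right, merging consecutive equal labels. This gives a word $w_j(r)$, which ends with $j$. Define

$$\lambda_j=\min\{\lambda\in\{0,\dots,2n-1\}:\ |w_j(\lambda\delta)|\le\lambda\},\qquad r_j=\lambda_j\delta.\tag{4}$$

This choice is modeled on the levels in the immediate snapshot algorithm of Borowsky and Gafni (1993). The minimum exists by part (a) below, which is the classical bound of Davenport and Schinzel (1965).

**Lemma 2.**

*(a) Restricting $w_j(r)$ to $q\ge1$ vehicles and merging consecutive equal letters leaves at most $2q-1$ letters.*

*(b) Every letter $k$ of $w_j(r)$ satisfies $D_k\le D_j+\varepsilon-8n\delta$.*

*(c) Let two distinct vehicles compute (4) from their own views. They can be named $i$ and $j$ so that $r_i+\delta\le r_j$, and the word $w_i(r_i)$ followed by $j$ is a subsequence of $w_j(r_j)$.*

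### 5.2 Private verification

**Algorithm 1** (run by vehicle $j$ on its own view).

1. If $D_j+\theta\le0$, return the input for $D_j$.
2. Compute $r=r_j$ and $w_j(r)=k_1\cdots k_m$. Put $\rho_k=R_k-\varepsilon$ for all $k\in\mathcal C$.
3. Let $Z$ be the union of $(\bar R_\gamma-r,\ \bar P_\gamma+r)$ over the active $\gamma$.
4. For $e=1,\dots,m$, let $t_e$ be the least $t\ge\rho_{k_e}+r$ such that $(t,t+\sigma)$ misses $Z$ and every $I_{e'}$ with $e'<e$ and $k_{e'}\ne k_e$. Define the *reservation* $I_e=(\rho_{k_e}-r,\ t_e+\sigma)$.
5. If $t_m>D_j$, return *no*. Otherwise return the input for $T_j=\max(t_m,R_j)$.

A reservation covers the waiting time as well as the slot. This makes steps 3 and 4 monotone in their data.

**Lemma 3.** *Run steps 3 and 4 on two views of the same state, with words $w,w'$ and tolerances $r,r'$. Suppose that $r+\delta\le r'$ and that $w$ is a subsequence of $w'$. Then each reservation of the first run is contained in the corresponding reservation of the second.*

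**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 solves Problem 1 with $c=3$ and $\mu=24n^3\delta$. Given the view, it computes $T_j$ or answers no with a number of arithmetic operations polynomial in $n+\bar n$.*

*Proof.* There are $2n$ tolerances to try, each $\Pi_k(r)$ has $O(n)$ components, and $m\le2n-1$. This gives the running time.

*Soundness.* A vehicle that returns in step 1 is never inside the intersection at a time $t\ge0$. Any other vehicle that returns an input has $T_j\in[R_j,D_j]$ and $t_m\le T_j\le t_m+\varepsilon$. It is therefore inside only during its slot $(t_m,t_m+\sigma)$. This slot misses $Z$, so the vehicle avoids all uncontrolled vehicles.

Name two such vehicles $i$ and $j$ as in Lemma 2(c). The slot of $i$ lies in its own last reservation. By Lemma 3, that reservation lies in a reservation that $j$ makes for the letter $i$. The slot of $j$ misses the latter by step 4.

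*Completeness.* Let the state be $(3,3\varepsilon)$-safe, and take $S_k$, $J_k$ and $J_\gamma$ from Lemma 1. Suppose that vehicle $j$ finds $t_m>D_j$. All unstarred parameters below belong to its view. Note that $r+\delta\le2n\delta$.

Let $U$ be the connected component of $\bigcup_eI_e$ that contains $I_m$. The reservations of one letter share a left endpoint, so they lie in one component. Let $A$ be the set of letters whose reservations lie in $U$, let $q=|A|$, and let $k_0\in A$ minimize $\rho_k$.

We first bound the number of different slot times in $U$. Take positions $e<e'$ with the same letter of $A$ and no other letter of $A$ between them. The additional reservations that constrain $e'$ lie outside $U$, so $t_{e'}=t_e$. By Lemma 2(a),

$$\bigl|\{t_e:k_e\in A\}\bigr|\le2q-1.\tag{5}$$

Next, give each $k\in A$ three *test points*

$$u=S_k-\varepsilon+2n\delta+i(\sigma+2r),\qquad i=0,1,2.$$

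For each of them, the interval $(u-r-\delta,\ u+\sigma+r+\delta)$ lies in $J_k$. Indeed, its left end is at least $S_k-\varepsilon$, and its right end is at most

$$S_k+3\theta+2\varepsilon+(12n-4)\delta\le S_k+3\theta+3\varepsilon.$$

Each $k\in A$ is active. If $S_k<0$, then $S_k=D_k^*>-\theta-2n\delta$, so $J_k$ has a positive right endpoint in every case. The same holds for $J_\gamma$ when $\gamma$ is active. By Lemma 1, all test points are at least $\sigma+2r$ apart, and every interval $(u,u+\sigma)$ misses $Z$.

Since $S_k\ge R_k-\delta$, every test point satisfies $u\ge\rho_{k_0}+r$. By Lemma 2(b), the first test point of each $k\in A$ is at most

$$D_k+\delta-\varepsilon+2n\delta<D_j<t_m.$$

The test points of all other vehicles precede the first test point of the vehicle with the largest $S_k$. Hence at least $3q-2$ test points are smaller than $t_m$.

For each such $u$ we have $(u,u+\sigma)\subseteq U$. Let $e$ be the first position whose reservation meets this interval. Then $k_e\in A$, and one of two cases occurs.

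- If $u\ge\rho_{k_e}+r$, then $u$ was a candidate for $t_e$, and so $t_e\in(u-\sigma,u]$. These intervals are disjoint for different test points and do not contain $t_m$. By (5), this case occurs at most $2q-2$ times.
- If $u<\rho_{k_e}+r$, then $k_e\ne k_0$ and $\rho_{k_e}\in(u-r,\ u+\sigma+r)$. These intervals are also disjoint, so this case occurs at most $q-1$ times.

Thus $3q-2\le3q-3$, a contradiction. ∎

For fixed $n$, the margin vanishes with $\delta$. Theorems 1 and 2 therefore show that three is the least factor attainable for all systems with a margin that vanishes with the noise. The count also explains the constant: uncertainty about deadlines costs up to two slots per vehicle, and each release time can waste one more.

### 5.3 Private supervisor

Suppose the controlled vehicles share an alarm. At each sampling time $k\tau$, any of them may sound it, and all learn whether it was sounded.

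At time $k\tau$, each vehicle computes a view in which the drivers' inputs on $[k\tau,(k+1)\tau)$ are treated as disturbances. It runs Algorithm 1 and sounds the alarm if the answer is *no*.

- If the alarm is silent, all vehicles follow their drivers for one step and store the returned inputs, which start at $(k+1)\tau$.
- If it sounds, all vehicles follow their most recently stored inputs.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold at every step for these views, with the exact view taken from $\mathbf x(k\tau)$, and that the alarm is silent at step 0. Then the supervisor is non-blocking and avoids $B$ at all times. It overrides at step $k$ only if $\mathbf x(k\tau)$ is not $(3,24n^3\delta)$-safe.*

*Proof.* A stored input exists from step 0 on. At any time, consider the latest silent step. Since then, the vehicles have followed their drivers for at most one step and afterward the inputs stored at that step. This motion avoids $B$ by the soundness part of Theorem 2. The last claim is its completeness part. ∎

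Here $\theta$ and $\delta$ must also cover the uncertainty from one step of driving.

### 5.4 A margin independent of the number of controlled vehicles

The margin in Theorem 2 is small only when the sensors are accurate relative to $n$. A larger constant factor removes this dependence. Put

$$\delta'=(2\bar n+1)\delta,\qquad h=\theta+5\delta'.$$

Let $\Lambda$ be zero on $[0,6h]$, satisfy $\Lambda(6h\cdot2^l)=l$ for $l=0,1,2,\dots$, and be linear in between. The next algorithm reads an entry time from a simulated preemptive schedule, as in the rounding method of Phillips et al. (1998).

**Algorithm 2** (run by vehicle $j$ on its own view).

1. Let $\mathcal T=\mathbb R\setminus\bigcup_\gamma(\bar R_\gamma-\theta,\ \bar P_\gamma)$ and $\chi(t)=\int_0^t\mathbf 1_{\mathcal T}$. Put $W_k=\chi(D_k)-\chi(R_k)$.
2. For each $k\in\mathcal C$ and each integer $l\ge0$ with $|\Lambda(W_k)-l|<1$, create a job $(l,k)$. It has release time $\chi(R_k)$ and work $4h(1-|\Lambda(W_k)-l|)$.
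3. Let $l$ be an integer nearest to $\Lambda(W_j)$, and call $(l,j)$ the *own job*. Run the jobs that are lexicographically at most $(l,j)$ on a unit-speed preemptive server, with priority to the smaller pair. Let $M_j$ be the first time at which the own job has received $h$ units of service.
4. Return *no* if $\mathcal T\cap[R_j,D_j]=\emptyset$, or if some busy period of the server involves more than $2^l$ vehicles.
5. Otherwise return the input for a time $T_j\in\mathcal T\cap[R_j,D_j]$ with $\chi(T_j)=M_j-h$.

Each vehicle contributes at most two jobs, of total work $4h$. The own job has work at least $2h$.

**Lemma 4.** *If vehicles $i\ne j$ both pass step 4, then $|M_i-M_j|\ge h-4\delta'$.*

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $y_i\le\alpha_i$ for all vehicles in every admissible state. Then Algorithm 2 solves Problem 1 with $c=17$ and $\mu=82(2\bar n+1)\delta$.*

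*Proof.* We first check that step 5 is possible. Clearly $M_j-h\ge\chi(R_j)$. If $l=0$, the own job is alone in its busy period, and equality holds. If $l\ge1$, that busy period lasts at most $4h\cdot2^l$, while $W_j\ge4.5h\cdot2^l$. In both cases $M_j-h\le\chi(D_j)$. The function $\chi$ is continuous and is constant on the closure of each component of $\mathbb R\setminus\mathcal T$. It therefore maps the nonempty set $\mathcal T\cap[R_j,D_j]$ onto $[\chi(R_j),\chi(D_j)]$.

*Soundness.* Since $T_j\in\mathcal T$, vehicle $j$ avoids the uncontrolled vehicles. The functions $\chi$ of two views are 1-Lipschitz and differ by at most $2\bar n\delta$. By Lemma 4,

$$|T_i-T_j|\ge h-4\delta'-2\bar n\delta\ge\theta.$$

*Completeness.* All intervals in Lemma 1 have positive right endpoints. Fix a view, and let $S_k'$ be the point of $[R_k,D_k]$ nearest to $S_k$. Since $16h+\theta+2\delta\le17\theta+\mu$, the intervals $(S_k',\ S_k'+16h+\theta)$ are pairwise disjoint and miss the idle times of the view. Hence $[S_k',S_k'+16h]\subseteq\mathcal T$. So the first test in step 4 is passed, and the points $\chi(S'_k)$ are at least $16h$ apart.

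Consider a busy period involving $q$ vehicles. Their release times span at most $4h(q-1)$, and each has $W_k<12h\cdot2^l$. Therefore

$$16h(q-1)<4h(q-1)+12h\cdot2^l,$$

which gives $q\le2^l$. ∎

## 6 Conclusions

A scheduling-based supervisor does not need a shared measurement. For deterministic rules with open-loop inputs, replacing that measurement by private ones costs a worst-case factor of exactly three in the small-noise limit. A polynomial-time rule attains this factor, and a common alarm turns it into a non-blocking supervisor. For approaching vehicles, a larger constant factor gives a margin independent of the number of controlled vehicles.

We have not optimized the cubic margin or the constant 17, and we have not tested the rules experimentally. It remains open whether factor three is compatible with a margin independent of $n$, and whether a smaller factor suffices when there are no uncontrolled vehicles.

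## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** Apply an input that witnesses $(c,\mu)$-safety, and give each controlled vehicle its largest disturbance. Let $S_k$ be the time at which vehicle $k$ reaches $\alpha_k$, with the convention of Definition 1 if it has already passed. Then $S_k\in[R_k^*,D_k^*]$. Since $0<\dot y_k\le V_k$, vehicle $k$ is in its inflated interval at every positive $t\in J_k$.

At a positive $t\in J_\gamma$, the exact estimate gives $y_\gamma^b(t)>\alpha_\gamma$ and $y_\gamma^a(t)<\beta_\gamma+\mu V_\gamma$. By continuity, some input and disturbance place $\gamma$ in its inflated interval at time $t$.

Two intersecting open intervals with positive right endpoints share a positive time. Such an intersection would therefore produce a configuration in $\hat B(c,\mu)$. ∎

**Proof of Lemma 2.** (a) By (3), a letter $k$ never lies between two occurrences of a letter $i<k$. Restriction and merging preserve this property. In a merged word with this property, the smallest letter occurs only once. Deleting it and merging again shortens the word by at most two. The bound follows by induction on $q$.

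(b) We may assume $D_k>D_j$. The interval $C_k(ks+r)$ contains a point $p\le K_j$, so $[D_j,D_k]\subseteq C_j(js)\cup C_k(ks+r)$. Hence $f\le ns+r$ on $[D_j,D_k]$, and consecutive deadlines there differ by at most $2(ns+r)$. Thus

$$D_k-D_j\le2(n-1)(4n^2+2n)\delta\le\varepsilon-8n\delta.$$

(c) Let primes refer to a second view. Then $|f-f'|\le\delta$. The union of $C_k(\rho)$ and the segment from $D_k$ to $D'_k$ is connected, and $f'\le\rho+\delta$ on it. Hence $C_k(\rho)\subseteq C_k'(\rho+\delta)$. A vehicle that is active at tolerance $r$ is active in the second view at tolerance $r+\delta$. It follows that

$$\Pi_k(r)\subseteq\Pi_k'(r')\quad\text{whenever } r+\delta\le r'.\tag{6}$$

The two vehicles' own keys differ, because their functions $f$ take values at those keys that differ by at least $s>\delta$. Name the vehicles so that $K_i<K_j$.

Let $0\le r\le r_j-\delta$. Choose one point for each letter of $w_i(r)$, in increasing order, and append $K_j$. By (6), these points carry the same labels in the view of $j$ at tolerance $r_j$, and consecutive labels differ. So $w_i(r)$ followed by $j$ is a subsequence of $w_j(r_j)$.

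The words are nonempty, so $\lambda_j\ge1$ and we may take $r=(\lambda_j-1)\delta$. This gives $|w_i(r)|\le\lambda_j-1$, and hence $\lambda_i\le\lambda_j-1$. Taking $r=r_i$ completes the proof. ∎

**Proof of Lemma 3.** We use induction on the position $e$ in $w$. Let $e'$ be the corresponding position in $w'$, and let $k$ be their letter. Assumption 2 gives

$$Z\subseteq Z',\qquad\rho_k+r\le\rho_k'+r',\qquad\rho_k'-r'\le\rho_k-r.$$

By induction, every reservation that constrains $e$ lies in one that constrains $e'$. So $t'_{e'}$ is a candidate for $t_e$, and $t_e\le t'_{e'}$. Hence $I_e\subseteq I'_{e'}$. ∎

**Proof of Lemma 4.** Name the vehicles so that the own job $(l,j)$ of $j$ precedes the own job of $i$. Let $Q(t)$ be the unfinished work at time $t$ of the jobs that are at most $(l,j)$ and were released before $t$, in the view of $j$. Let $Q'(t)$ be the same quantity in the view of $i$.

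The server of $i$ works on a job of lower priority just before $M_i$, so $Q'(M_i)=0$. The own job of $j$ is released by time $M_j-h$ and has at least $h$ units left at $M_j$. Therefore

$$Q(t)\ge\min(h,\ M_j+h-t)\qquad\text{for }t>M_j-h.\tag{7}$$

Write $[x]_0^1$ for $x$ clipped to $[0,1]$. The work that vehicle $k$ contributes to these jobs is $4h[l+1-\Lambda(W_k)]_0^1$ if $k\le j$, and $4h[l-\Lambda(W_k)]_0^1$ otherwise. Both expressions are Lipschitz in $W_k$ with constant at most $\frac43 2^{-l}$. Between the two views, each job's release time changes by at most $\delta'$, and each $W_k$ by at most $2\delta'$.

Suppose $Q(t)>0$, and let $t_0$ be the start of the busy period containing $t$. The work released in $[t_0,t)$ is $t-t_0+Q(t)$. By step 4, it comes from at most $2^l$ vehicles. In the view of $i$, these vehicles are released in $[t_0-\delta',t+\delta')$, and their total contribution is smaller by at most $\frac83\delta'$. Hence

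$$Q'(t+\delta')\ge Q(t)-5\delta'.$$

Taking $t=M_i-\delta'$ gives $Q(M_i-\delta')\le5\delta'<h$. By (7), either $M_i-\delta'\le M_j-h$ or $M_i-\delta'\ge M_j+h-5\delta'$. In both cases $|M_i-M_j|\ge h-4\delta'$. ∎
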